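# Competitive Multi-period Pricing with Fixed Inventories: A Counterexample and a Short Proof of a Corrected Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perakis and Sood state that sellers who price fixed inventories over several periods have a unique equilibrium when demand is concave and strictly decreasing in own price. We show that this is false, even under all the conditions of their paper, and give a short proof of a corrected theorem. For continuous demand of this kind, with bounded prices and feasible best response problems, an equilibrium exists. Its prices are unique, given a convention for periods without sales, if demand also satisfies a marginal revenue condition and is diagonally dominant by columns. The first condition holds for all linear and additively separable demand in the model. Uniqueness follows from one inequality, which also gives geometric convergence of best responses under a uniform version of dominance. Examples show that neither condition, nor the convention, can be dropped.

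## I. Introduction

Our goal is a simple proof of existence and uniqueness of equilibrium in the pricing game of Perakis and Sood [9]. In this game each seller holds a stock that cannot be replenished and is worthless after a deadline. Ferry operators selling places on the same morning's crossings are an example. Each fixes a fare for every week of the booking season, and a place sold early cannot be sold later. The periods are therefore linked, and this link is what makes uniqueness difficult.

The main result of [9], Theorem 4.3, asserts existence and uniqueness for demand that is concave and strictly decreasing in own price. **The uniqueness assertion is false, so the theorem cannot be proved at its stated strength.** Example 6.1 satisfies every numbered condition of [9] and has a continuum of equilibria. It also refutes the convergence result, Theorem 5.1 of [9].

We prove the following instead. All four statements assume the regularity in Section III and Conditions 4.1–4.3 of [9]. The last three use the convention that a seller posts her highest feasible price in a period without sales.

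1. An equilibrium exists (Theorem 4.1).
2. Equilibrium prices are unique under a marginal revenue condition and column dominance (Theorem 4.2). Demand may be nonlinear and nonsmooth, and price limits may bind.
3. The monotonicity condition of [9] gives uniqueness if demand has constant own-price slopes and the price limits are not restrictive (Proposition 4.1).
4. Best responses converge geometrically under the marginal revenue condition and uniform column dominance (Theorem 5.1). For two sellers, the latter follows from the convergence conditions of [9].

The idea behind 2 and 4 is as follows. If a seller charges more and sees less demand in some period, then her inventory has become more valuable. She must then be selling out, so the lost sales are recovered in other periods. Adding up demand changes with suitable signs finishes the proof.

Section II discusses earlier work and Section III gives the model. Sections IV and V treat equilibrium and its computation. Section VI contains the counterexamples.

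## II. Literature Review

The approach of [9] is through variational inequalities, and its uniqueness and convergence proofs are deferred to a technical report. Perakis and Sood [10] and Friesz et al. [5] study versions with uncertain demand. In a related model with production, Adida and Perakis [1] prove existence and discuss uniqueness and normalized equilibria.

The closest result that we know is that of Gao, Iyer and Topaloglu [7], who prove existence and uniqueness for linear demand by a contraction argument. As we recall it, their proof estimates how the inventory multiplier moves with the competitors' prices. Ours needs no formula for the best response and no estimate on the multiplier, since it asks only which of two multipliers is larger. We have not consulted the full text of [7] or the technical report behind [9], so we compare ingredients and not lengths. We do not claim that our hypotheses include those of [7].

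Several of our ingredients are known. Gallego and Hu [6] use shadow prices to reduce competition with inventories to single-period problems. The existence proof is the usual fixed point argument, as in Debreu [4]. Uniqueness of a single seller's best response is derived from decreasing demand in [5]. Diagonal dominance is classical in static oligopoly; see Vives [11], and Chen, Jiang and Jasin [2], who also use a separate marginal revenue condition for nonlinear demand. Our use of signs was suggested by the principle of Crandall and Tartar [3] that maps preserving order and total mass are nonexpansive in $L^1$.

## III. Model Formulation

There are finite sets $\mathbf I$ of sellers and $\mathbf T$ of periods. Seller $i$ has inventory $C_i>0$. In period $t$ she posts a price $p_i^t\in[p^t_{\min},p^t_{\max}]$, observes demand $h_i^t(\mathbf p^t)$ and sells $d_i^t$. Here $\mathbf p^t$ lists all sellers' prices in that period, and $-i$ denotes her competitors.

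Throughout, $h_i^t$ is continuous on the box of allowed prices and $h_i^t(p^t_{\min},\cdot)\ge0$. These assumptions are implicit in [9], where the feasible sets are taken to be compact and nonempty. When comparing quantities $x$ and $\hat x$, we write $\Delta x=\hat x-x$.

### A. Best Response Policy

Fix a seller and her competitors' prices $\mathbf q$, and drop the index $i$. A *policy* is a pair $\mathbf z=(\mathbf p,\mathbf d)$ with
$$p^t_{\min}\le p^t\le p^t_{\max},\qquad 0\le d^t\le h^t(p^t,\mathbf q^t)\qquad\forall t\in\mathbf T. \tag{1}$$
It is *feasible* if $\sum_t d^t\le C$. A *best response* maximizes $J(\mathbf z)=\sum_t p^td^t$ over feasible policies.

**Definition 3.1:** A policy is *tight* if, in every period, $d^t=h^t(p^t,\mathbf q^t)$ or $p^t=p^t_{\max}$.

Raising each price as far as (1) allows makes any policy tight, with the same sales and no less revenue. A best response already satisfies the requirement wherever $d^t>0$. Thus tightness only selects the price in periods without sales. A similar selection is made in Lemma 4.4 of [9].

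### B. Market Equilibrium Model

**Definition 3.2:** An *equilibrium* is a list of policies, each a best response to the prices of the others. It is *tight* if all its policies are tight.

Model (3) of [9] describes equilibrium by requiring, for each seller,
$$\nabla J(\mathbf z)\cdot(\hat{\mathbf z}-\mathbf z)\le0\qquad\text{for all feasible }\hat{\mathbf z}. \tag{2}$$
Remark 4.1 shows that our theorems and counterexamples apply equally to this formulation.

## IV. Analysis of Equilibrium

The first four conditions are those of [9], with the same numbers.

**Condition 4.1:** The price limits satisfy $0\le p^t_{\min}\le p^t_{\max}<\infty$.

**Condition 4.2:** Each $h_i^t$ is concave in $p_i^t$.

**Condition 4.3:** Each $h_i^t$ is strictly decreasing in $p_i^t$.

**Condition 4.4:** $\Delta\mathbf h\cdot\Delta\mathbf p<0$ for any two distinct feasible price profiles.

We add two conditions. Each concerns one period at a time, so we omit $t$. Let $\partial^\pm$ denote the one-sided derivatives in own price. Seller $i$'s one-sided marginal revenues per unit sold are
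$$m_i^\pm(\mathbf p)=p_i-\frac{h_i(\mathbf p)}{|\partial^\pm h_i(\mathbf p)|},$$
where $y/\infty=0$, and $y/0=\infty$ for $y>0$. The first condition says that a higher price together with lower demand means higher marginal revenue.

**Condition 4.5:** If $\hat p_i>p_i$ and $0\le h_i(\hat{\mathbf p})<h_i(\mathbf p)$, then $m_i^-(\hat{\mathbf p})>m_i^+(\mathbf p)$.

The competitors' prices may differ between $\mathbf p$ and $\hat{\mathbf p}$. With $f$ concave and strictly decreasing, the condition holds for demand of any of the forms
$$f(p_i)+g(\mathbf p_{-i}),\qquad f\big(p_i-g(\mathbf p_{-i})\big),\qquad f(p_i)\,g(\mathbf p_{-i})\ \text{ with }g>0 .$$
Indeed, the fraction subtracted from the price is no larger at $\hat{\mathbf p}$ than at $\mathbf p$. In the first two forms, demand at $\hat{\mathbf p}$ is lower and at least as steep. In the third, $g$ cancels and the same is true of $f$.

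The second condition says that a price change affects the seller's own demand more than all other demands together. This is essentially the intuition offered in [9] for Condition 4.4, but the two conditions are different.

**Condition 4.6:** If $\mathbf p\ne\hat{\mathbf p}$ differ only in the price of seller $j$, then $\sum_{i\ne j}|\Delta h_i|<|\Delta h_j|$.

### A. Best Response Problem

We begin with standard facts about one seller.

**Lemma 4.1:** Assume Conditions 4.1–4.3 and fix $\mathbf q$.

(a) Tight best responses exist, and all have the same price vector $\mathcal{BR}_i(\mathbf q)$.

(b) Each best response $\mathbf z$ has a *shadow price* $\lambda\ge0$ such that $\lambda(C-\sum_td^t)=0$ and each $(p^t,d^t)$ maximizes $(p^t-\lambda)d^t$ subject to the period $t$ constraints in (1).

*Proof:* Take two tight policies. If $p^t<\hat p^t$, then $d^t=h^t(p^t,\mathbf q^t)>h^t(\hat p^t,\mathbf q^t)\ge\hat d^t$. By symmetry,
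$$\Delta\mathbf p\cdot\Delta\mathbf d\le0,\quad\text{with equality only if }\Delta\mathbf p=0. \tag{3}$$
Mixtures of policies are policies by Condition 4.2, and for $0\le s\le1$,
$$J\big((1-s)\mathbf z+s\hat{\mathbf z}\big)=(1-s)J(\mathbf z)+sJ(\hat{\mathbf z})-s(1-s)\,\Delta\mathbf p\cdot\Delta\mathbf d .$$
Let $V(c)$ be the optimal revenue with inventory $c\ge0$. By compactness and tightening, a tight policy attains it. Mixing two such policies for the same inventory gives (a). Mixing them for different inventories shows that $V$ is concave.

Since $V$ is also nondecreasing and $C>0$, it has a supergradient $\lambda\ge0$ at $C$. Every policy $\hat{\mathbf z}$, with total sales $c$, then satisfies
$$J(\hat{\mathbf z})-\lambda c\le V(c)-\lambda c\le V(C)-\lambda C=J(\mathbf z)-\lambda C .$$
Taking $\hat{\mathbf z}=\mathbf z$ gives $\lambda(C-\sum_td^t)=0$. Hence $\mathbf z$ maximizes $\sum_t(p^t-\lambda)d^t$ subject to (1), and this problem separates by period. $\square$

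The next lemma is the central step.

**Lemma 4.2:** Assume Conditions 4.1–4.3 and 4.5. Let $\mathbf z$ and $\hat{\mathbf z}$ be tight best responses of one seller to $\mathbf q$ and $\hat{\mathbf q}$. Write $h^t=h^t(p^t,\mathbf q^t)$ and $\hat h^t=h^t(\hat p^t,\hat{\mathbf q}^t)$. Then there are signs $\sigma^t\in\{-1,1\}$ with
$$\sigma^t\Delta p^t=|\Delta p^t|\quad\forall t,\qquad\qquad\sum_t\sigma^t\Delta h^t\ge0. \tag{4}$$

*Proof:* Call $t$ *adverse* if $\Delta p^t\Delta h^t<0$. Choose the signs so that $\sigma^t\Delta p^t=|\Delta p^t|$ in all periods and $\sigma^t\Delta h^t=|\Delta h^t|$ in periods that are not adverse. If no period is adverse, we are done. Otherwise, exchanging the two responses and reversing the signs if necessary, some period has $\hat p>p$ and $0\le\hat h<h$.

We compare the shadow prices in that period, using Lemma 4.1(b). Tightness gives $d=h>0$. A small price rise along the demand curve is therefore allowed and cannot increase $(p-\lambda)d$. So $h\le(p-\lambda)|\partial^+h|$, that is, $\lambda\le m^+$. Also $\hat m^-\le\hat\lambda$. This is clear if $\hat p\le\hat\lambda$. Otherwise $\hat d=\hat h$, and a small price cut gives $\hat h\ge(\hat p-\hat\lambda)|\partial^-\hat h|$. By Condition 4.5,
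$$\lambda\le m^+<\hat m^-\le\hat\lambda .$$

An adverse period with $\Delta p^t<0$ would likewise give $\hat\lambda<\lambda$, so every adverse period has $\Delta p^t>0$. Moreover $\hat\lambda>0$, so $\hat{\mathbf z}$ sells out and $\sum_t\Delta d^t\ge0$. It remains to check that $\Delta d^t\le\sigma^t\Delta h^t$ for every $t$.

- If $d^t=h^t$, then $\Delta d^t\le\Delta h^t\le\sigma^t\Delta h^t$, since $\sigma^t=1$ in adverse periods.
- If $d^t<h^t$, then tightness and Lemma 4.1(b) give $p^t_{\max}=p^t\le\lambda<\hat\lambda$. Hence $\hat d^t=0$ and $t$ is not adverse, so $\Delta d^t\le0\le\sigma^t\Delta h^t$. $\square$

### B. Market Equilibrium Prices

**Theorem 4.1:** Under Conditions 4.1–4.3, a tight equilibrium exists.

*Proof:* The map $\mathcal{BR}(\mathbf p)=(\mathcal{BR}_i(\mathbf p_{-i}))_{i\in\mathbf I}$ sends the price box to itself. By Brouwer's theorem it suffices to show that it is continuous.

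Let $\mathbf q_n\to\mathbf q$, and let $\mathbf z_n$ be a seller's tight best responses to $\mathbf q_n$. They are bounded, and any limit point $\mathbf z$ is feasible and tight against $\mathbf q$. Take any $\hat{\mathbf z}$ feasible against $\mathbf q$, and reset its prices to $p^t_{\min}$ in periods without sales. Replacing its sales by $\min\{\hat d^t,h^t(\hat p^t,\mathbf q_n^t)\}$ gives, for large $n$, feasible policies against $\mathbf q_n$ that converge to $\hat{\mathbf z}$. Hence $J(\hat{\mathbf z})\le J(\mathbf z)$. By Lemma 4.1(a), every limit point has price vector $\mathcal{BR}_i(\mathbf q)$. $\square$

**Theorem 4.2:** Under Conditions 4.1–4.3, 4.5 and 4.6, all tight equilibria have the same prices.

*Proof:* Let $\mathbf p$ and $\hat{\mathbf p}$ be the prices of two tight equilibria. Take signs $\sigma_i^t$ from Lemma 4.2 for each seller, and define the functions $\Phi^t=\sum_i\sigma_i^th_i^t$. By (4),
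$$\sum_t\big[\Phi^t(\hat{\mathbf p}^t)-\Phi^t(\mathbf p^t)\big]\ge0 .$$
Now move from $\mathbf p^t$ to $\hat{\mathbf p}^t$ one price at a time. When seller $j$'s price moves, it moves in the direction $\sigma_j^t$, so the term $\sigma_j^th_j^t$ falls. By Condition 4.6, the other terms together gain strictly less than this term loses. Thus every move strictly lowers $\Phi^t$, and so $\mathbf p=\hat{\mathbf p}$. $\square$

The prices determine each seller's revenue, and her sales in every period where her price is below the cap.

Condition 4.4 cannot replace Condition 4.6 in general (Example 6.2). It does suffice in the following case, where the allowed prices run from zero to at least the level at which demand vanishes.

**Proposition 4.1:** Suppose that $h_i^t=g_i^t(\mathbf p^t_{-i})-\beta_i^tp_i^t$ with $\beta_i^t>0$, that $p^t_{\min}=0$, and that $0\le g_i^t\le\beta_i^tp^t_{\max}$. Under Conditions 4.1 and 4.4, there is exactly one tight equilibrium.

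*Proof:* Theorem 4.1 gives existence. Tight policies here have $d=h$. By Lemma 4.1(b), each price maximizes $(x-\lambda)(g-\beta x)$ on $[0,g/\beta]$, so $d=\beta\max\{p-\lambda,0\}$. Two tight equilibria therefore satisfy $\Delta d_i^t(\Delta p_i^t-\Delta\lambda_i)\ge0$. Summing gives
$$\Delta\mathbf h\cdot\Delta\mathbf p\ge\sum_i\Delta\lambda_i\sum_t\Delta d_i^t\ge0,$$
because a seller whose two shadow prices differ sells out at the larger one. Condition 4.4 forces $\Delta\mathbf p=0$. $\square$

**Remark 4.1:** Under Conditions 4.1–4.3, every best response satisfies (2), since the feasible set is convex. Conversely, let $\mathbf z$ be a tight feasible solution of (2). For tight feasible $\hat{\mathbf z}$, (3) gives
$$J(\hat{\mathbf z})-J(\mathbf z)=\nabla J(\mathbf z)\cdot\Delta\mathbf z+\Delta\mathbf p\cdot\Delta\mathbf d\le0,$$
so $\mathbf z$ is a best response.

**Remark 4.2:** Inequality (4) of [9] sums the sellers' conditions and tests them against all *jointly* feasible policies. Under Condition 4.4 it has at most one solution with $\mathbf d=\mathbf h(\mathbf p)$, since adding the inequalities for two such solutions gives $\Delta\mathbf h\cdot\Delta\mathbf p\ge0$. However, it is the first-order condition for total revenue, and equilibria need not satisfy it. Take two sellers, one period, prices in $[0,3]$, $C_i=10$ and $h_i=3-2p_i+p_j$. The equilibrium $p_i=1$, $d_i=2$ violates it at the jointly feasible point $p_i=d_i=3/2$.

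## V. Computation of Market Equilibrium Prices

### A. Iterative Learning Algorithm

In the algorithm of [9], all sellers repeatedly respond to the prices of the previous round. With tight best responses, this is the iteration $\mathbf p^{(k+1)}=\mathcal{BR}(\mathbf p^{(k)})$.

### B. Convergence of the Iterative Learning Algorithm

The three convergence conditions of [9] are as follows.

**Condition 5.1:** Each $\mathbf h_i=(h_i^t)_t$ is Lipschitz in $\mathbf p_{-i}$ with constant $\mathcal L$.

**Condition 5.2:** When only $\mathbf p_i$ changes, $-\Delta\mathbf h_i\cdot\Delta\mathbf p_i\ge\mathcal A\|\Delta\mathbf p_i\|^2$.

**Condition 5.3:** $\mathcal A>\mathcal L$.

We use a uniform version of Condition 4.6.

**Condition 5.4:** There are constants $\beta_i^t>0$, $\alpha_{ij}^t\ge0$ and $\theta<1$ with $\sum_{i\ne j}\alpha_{ij}^t\le\theta\beta_j^t$ for all $j,t$, such that:

- changing $p_i^t$ alone by $x$ changes $h_i^t$ by at least $\beta_i^t|x|$ in absolute value;
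- for $j\ne i$, changing $p_j^t$ alone by $x$ changes $h_i^t$ by at most $\alpha_{ij}^t|x|$ in absolute value.

**Theorem 5.1:** Under Conditions 4.1–4.3, 4.5 and 5.4, $\mathcal{BR}$ is a contraction with factor $\theta$ in the norm $\sum_{i,t}\beta_i^t|x_i^t|$. From every starting point, the iteration converges geometrically to the unique tight equilibrium prices.

*Proof:* Let $\mathbf q,\hat{\mathbf q}$ be price profiles, and put $\mathbf p=\mathcal{BR}(\mathbf q)$ and $\hat{\mathbf p}=\mathcal{BR}(\hat{\mathbf q})$. Apply Lemma 4.2 to seller $i$, and split each demand change into its own-price and cross-price parts:
$$0\le\sum_t\sigma_i^t\Delta h_i^t\le\sum_t\Big(-\beta_i^t|\Delta p_i^t|+\sum_{j\ne i}\alpha_{ij}^t|\Delta q_j^t|\Big).$$
Summing over $i$ gives $\sum_{i,t}\beta_i^t|\Delta p_i^t|\le\theta\sum_{j,t}\beta_j^t|\Delta q_j^t|$. Banach's fixed point theorem gives the rest. $\square$

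For two sellers, Conditions 5.1–5.3 imply Condition 5.4 with $\beta_i^t=\mathcal A$, $\alpha_{ij}^t=\mathcal L$ and $\theta=\mathcal L/\mathcal A$, as one sees by varying a single price. In particular, the convergence claim of [9] holds for tight best responses in a duopoly with linear demand.

## VI. Numerical Examples

In the examples with two sellers, $j$ denotes the competitor of $i$.

**Example 6.1 (Theorems 4.3 and 5.1 of [9] fail).** Take two sellers, one period, prices in $[20,21]$, $C_i=200$ and
$$h_i=(p_j-12)(82-2p_j-p_i).$$
Demand is positive and at most $198$, so inventory never binds. It is linear in own price, and
$$\frac{\partial h_i}{\partial p_i}=12-p_j\in[-9,-8],\qquad\frac{\partial h_i}{\partial p_j}=106-4p_j-p_i\in[1,6].$$
The Jacobian of $-\mathbf h$ thus has positive definite symmetric part. Conditions 4.1–4.4 and 5.1–5.3 hold, with $\mathcal A=8$ and $\mathcal L=6$.

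Revenue $p_ih_i$ is uniquely maximized at $p_i=41-p_j$. Hence **every allowed pair with $p_1+p_2=41$ is an equilibrium**, with positive sales equal to demand. Started at $(20,20)$, the algorithm alternates forever between $(20,20)$ and $(21,21)$. Conditions 4.6 and 5.4 also hold, so Condition 4.5 cannot be dropped from Theorem 4.2 or Theorem 5.1.

**Example 6.2 (Condition 4.4 is insufficient even for linear demand).** Take sellers and periods both indexed by $\{1,2\}$, prices in $[1,2]$, $C_i=6$ and
$$h_i^i=3-p_i^i,\qquad h_i^j=7-2p_i^j+p_j^j .$$
Conditions 4.1–4.5 hold. For Condition 4.4, note that $a^2-ab+2b^2$ is positive definite.

Fix any $x\in[3/2,2]$. Let each seller $i$ charge $x$ in period $i$ and $2$ in period $j$. She sells $(3-x)+(3+x)=6$ units. Put $\lambda=2x-3\in[0,1]$. On $[1,2]$, the function $(y-\lambda)(3-y)$ is maximized at $y=x$, and $(y-\lambda)(7+x-2y)$ is increasing. Her policy therefore maximizes $J-\lambda\sum_td^t$ and sells out, so it is a best response. This gives a continuum of tight equilibria. Condition 4.6 fails only by allowing equality.

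**Example 6.3 (three sellers).** Take one period, prices in $[1,2]$, $C_i=1$ and $h_i=7-2p_i-\sum_{k\ne i}p_k$. Conditions 4.1–4.5 hold, and so do Conditions 5.1–5.3 in the Euclidean norm, with $\mathcal A=2$ and $\mathcal L=\sqrt2$.

Against $(1,1)$, a seller sells her unit at price $2$. Against $(2,2)$, she maximizes $p(3-2p)$ and charges $1$. The algorithm cycles between $(1,1,1)$ and $(2,2,2)$. Here $\theta=1$, so the bound $\theta<1$ in Condition 5.4 is sharp.

**Example 6.4 (the convention is needed).** Take sellers who do not interact, each with two periods, prices in $[0,9]$, $C=1$, $h^1=1-p^1$ and $h^2=9-p^2$. Conditions 4.1–4.6 hold. It is optimal to sell the whole unit in period 2 at price $8$, with shadow price $7$. Every first-period price in $[0,1]$ is then optimal, and only the price $1$ is tight.
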